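# Offline Learning in Markov Games with General Function Approximation and No Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline learning of Nash, correlated and coarse correlated equilibria (NE, CE, CCE) in general-sum Markov games with a general value-function class $\mathcal F$. The guarantee of Zhang, Bai and Jiang (2023) pays for the log-size of a policy class. For the class of all Markov policies, this is at least proportional to the number of states. We remove this term, using policies that remember one earlier state-action pair.

If $\mathcal F$ contains all Bellman backups, then $n$ samples with unilateral coverage $C$ give a gap of order $(C/n)^{1/2}$ for CE and CCE, and $(C/n)^{1/3}$ for NE. The remaining factors are polynomial in $\log|\mathcal F|$, the horizon and the number of players. No known features or bounded eluder dimension are needed, and we prove that the cube root is optimal. Under Bellman completeness alone, for an arbitrary class, the sample size is still polynomial in $\log|\mathcal F|$ at every fixed accuracy and discount factor.

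## 1 Introduction

In offline multi-agent reinforcement learning (RL), a learner must produce an approximate equilibrium from logged transitions. Function approximation is meant to make this possible when there are too many states to visit.

The general result for this problem is the BCEL algorithm of Zhang, Bai and Jiang (2023). It takes a value class $\mathcal F$ and a policy class $\Pi$. Suppose the data cover the unilateral deviations from some $\pi\in\Pi$ with coefficient $C$. With values in $[0,1]$ and effective horizon $H$, BCEL has gap at most

$$\mathrm{Gap}(\pi)+O\Big(H\sqrt{C\log(|\mathcal F||\Pi^{\rm ext}|/\delta)/n}\Big)$$

plus approximation terms. Here $\Pi^{\rm ext}$ consists of $\Pi$ and its deviations.

A learner who does not know what the covered equilibrium looks like must put every Markov policy in $\Pi$. The bound then grows with the number of states, however simple $\mathcal F$ is. This raises the question:

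> *Is a general value-function class enough, on its own, to learn equilibria offline?*

**Optimal rates without a policy class.** The answer is yes when $\mathcal F$ approximately contains the backup of every bounded function (Section 4). We compete with all stationary Markov policies and allow all history-dependent deviations. The bound does not involve the numbers of states or actions. Like the main theorem for BCEL, it trades the coverage of each deviation against its suboptimality.

**A separation between equilibria.** BCEL has the same rate for all three equilibria. Without a policy class, CE and CCE keep the rate $n^{-1/2}$, while the optimal rate for NE is $n^{-1/3}$ (Section 4.3).

**Bellman completeness alone.** We also remove the policy class when only backups of members of $\mathcal F$ are required to stay in $\mathcal F$ (Section 5). This needs no further structure, but the sample size is exponential in the horizon.

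### 1.1 Related Work

**Offline RL.** BCEL builds on Bellman-consistent pessimism (Xie et al., 2021). For one agent, mirror descent can replace an explicit policy class (Xie et al., 2021; Zanette et al., 2021). That argument uses a single comparator distribution, whereas in a game the distribution moves with the deviator. Liu et al. (2026) study partial coverage with $Q^\star$-approximation. Closure under all backups is assumed by Wang et al. (2020) and Di et al. (2024), who also use pointwise bonuses. Optimizing against a version space of models follows Uehara and Sun (2022), but we do not pay for the size of a model class. Section 5 adapts the state skipping of Weisz et al. (2023).

**Markov games.** Sustaining equilibria through promised continuation values is due to Abreu et al. (1990). Barelli and Duggan (2014) prove the existence of equilibria that depend on the previous state and joint action. We use such policies for a statistical purpose. Our rounding step for NE is a variant of the Shapley–Folkman argument (Starr, 1969).

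**Offline Markov games.** Unilateral coverage was introduced by Cui and Du (2022a) and Zhong et al. (2022) for tabular and linear zero-sum games. Cui and Du (2022b) treat tabular general-sum games by minimizing an upper bound on the gap, a principle shared by BCEL and our algorithm. Later work considers preference feedback (N. Zhang et al., 2024; Nika et al., 2026). It also considers KL regularization in zero-sum games (Chen et al., 2026) and one-step games (Chen and Zhang, 2026). To our knowledge, BCEL has the best published guarantee for multi-step general-sum games with general value classes.

## 2 Preliminaries

**Notations.** For a measure $p$, we write $p[v]=\sum_s p(s)v(s)$. The phrase "within $a$" refers to the sup norm. The letters $c,c_1$ denote absolute constants, and $\widetilde O$ hides logarithms of $n$, $m$ and $1/\delta$.

### 2.1 Multi-player General-sum Markov Games

A game $M$ has $m$ players, a finite state space $\mathcal S$ and a finite joint action space $\mathcal A=\prod_i\mathcal A_i$. Its kernel is $P$, its initial state is $s_0$, and its discount factor is $\gamma$. Put $H=1/(1-\gamma)$ and $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. Rewards $r_i(x)$ lie in $[0,1-\gamma]$, so values lie in $[0,1]$. The backup of a state function $v$ is $\mathcal T_iv=r_i+\gamma Pv$.

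A policy $\sigma$ maps the history of states and played joint actions to a distribution on $\mathcal A$. Its value for player $i$ at $s_0$ is $V_i^\sigma$. It has *one-step memory* if it depends only on $(x_{t-1},s_t)$.

### 2.2 Offline learning of Markov games

We observe $3n$ independent tuples $(x,r,s')$, where $n\ge2$ and $x$ is drawn from an unknown distribution $\mu$. We split them equally into $\mathcal D_0,\mathcal D_1,\mathcal D_2$. The norm of $L^2(\mu)$ is $\|\cdot\|$, and its empirical version on $\mathcal D_0$ is $\|\cdot\|_0$.

**Value-function approximation.** Player $i$ has a finite class $\mathcal F_i\subset[0,1]^{\mathcal X}$. An infinite class is replaced by a cover. Define

$$\mathcal F=\bigcup_i\mathcal F_i,\qquad \mathcal E=\bigcup_i(\mathcal F_i-\mathcal F_i),\qquad d=\max\{2,\lceil2\log_2|\mathcal F|\rceil\}.$$

Thus $|\mathcal E|\le2^d$.

**Assumption 1 (Bellman completeness).** For every $i$ we have $0\in\mathcal F_i$. For every $f\in\mathcal F_i$ and every stationary Markov policy $\pi$, the function $\mathcal T_if(\cdot,\pi)$ is within $\alpha$ of $\mathcal F_i$.

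This is the completeness assumption of BCEL for the class of all Markov policies. We measure its error in sup norm instead of $L^2(\mu)$.

**Assumption 2 (Closure).** For every $i$ and every $v\in[0,1]^{\mathcal S}$, the function $\mathcal T_iv$ is within $\alpha$ of $\mathcal F_i$.

Assumption 1 implies Assumption 2 once each $\mathcal F_i$ contains a nonconstant action indicator $f$, because every $v$ is then of the form $f(\cdot,\pi)$. Assumption 2 also holds when rewards and transitions are linear in an *unknown* $d_0$-dimensional feature map from a class $\Psi$. In that case we may take $\alpha=1/n$ and $d=\widetilde O(d_0+\log|\Psi|)$.

## 3 Equilibria

Let $\Sigma=\Delta(\mathcal A)$ for CE and CCE. For NE, let $\Sigma$ be the set of product distributions. Policies take values in $\Sigma$, so NE policies have no correlation device. A *selection* is a map $\mathcal S\to\Sigma$, that is, a stationary Markov policy.

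For CE, let $\Phi_i$ consist of all maps $\mathcal A_i\to\mathcal A_i$. For NE and CCE, let it consist of the constant maps and the identity. A *deviation* $\rho\in\mathrm{Dev}_i(\sigma)$ picks a map in $\Phi_i$ at each step and applies it to the action drawn for player $i$. The choice may be random and may depend on the history. Define

$$\mathrm{Gap}(\sigma)=\max_i\sup_{\rho\in\mathrm{Dev}_i(\sigma)}V_i^\rho-V_i^\sigma,\qquad \mathrm{subopt}_i^\sigma(\rho)=\sup_{\rho'\in\mathrm{Dev}_i(\sigma)}V_i^{\rho'}-V_i^\rho .$$

Including the identity lets a CCE deviator obey at some steps. The proof of Theorem 1 does not use this, so it also covers the convention with constant maps only.

**Data coverage.** Let $\nu^\rho$ be the normalized discounted occupancy of $\rho$. With suprema over all unilateral deviations from $\pi$, set

$$C(\pi)=\max\Big\{1,\ \sup_\rho\max_{h\in\mathcal E}\frac{\nu^\rho[h^2]}{\|h\|^2}\Big\}\ \le\ C_\infty(\pi)=\sup_\rho\|\nu^\rho/\mu\|_\infty .$$

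**Roles.** To handle upper and lower value bounds together, we use $2m$ *roles* $j$.

- Role $(i,+)$ has reward $r_i$, maps $\Phi_i$ and class $\mathcal F_i$.
- Role $(i,-)$ has reward $1-\gamma-r_i$, only the identity map, and class $1-\mathcal F_i$.

Since $\mathcal T_{(i,-)}v=1-\mathcal T_i(1-v)$, Assumption 2 carries over to all roles. Let $J_j(\sigma)$ be the largest return of role $j$ against $\sigma$. Then

$$\mathrm{Gap}(\sigma)=\max_i\ J_{(i,+)}(\sigma)+J_{(i,-)}(\sigma)-1.\tag{1}$$

For $q\in\Sigma$, let

$$B_jf(s,q)=\max_{\phi\in\Phi_j}\mathbb E_{a\sim q}f(s,\phi(a_i),a_{-i}).$$

This is monotone and sublinear in $f$, and convex in $q$. For a function $\ell$ on $\mathcal S\times\Sigma$ and a selection $z$, we write $\ell(z)$ for the state function $s\mapsto\ell(s,z(s))$.

## 4 Information-Theoretic Results under Closure

### 4.1 Algorithm

Let $\mathcal M$ be the set of all games on $(\mathcal S,\mathcal A,\gamma,s_0)$ that satisfy the assumption in force. Primes denote the objects of a game $M'\in\mathcal M$.

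> **Algorithm 1.** Input: the data, the type of equilibrium, and a radius $\varepsilon$.
>
> 1. From $\mathcal D_0$ and $\mathcal D_1$, build a set of *tests* $(j,v)$, each a role and a state function (Appendix A.1).
> 2. For each test, fit $\hat f_{j,v}\in\mathcal F_j$ to $r_j+\gamma v(s')$ by least squares on $\mathcal D_2$.
> 3. Let $\widehat{\mathcal M}=\{M'\in\mathcal M:\|\mathcal T'_jv-\hat f_{j,v}\|_0\le\varepsilon\text{ for all tests}\}$.
> 4. Output a one-step-memory policy $\hat\pi$ that minimizes, up to $1/n$, the certificate $\widehat{\mathrm{Gap}}(\sigma)=\sup_{M'\in\widehat{\mathcal M}}\mathrm{Gap}'(\sigma)$.

The work lies in choosing few tests. We cannot test every comparator $\pi$. Instead, after each pair $x$ we imitate $\pi$ by a selection from a short list, chosen to deliver the same continuation values under $P(\cdot\mid x)$.

A general class offers no useful pointwise bonus, because different surviving games err in different places. The imitation must therefore keep exponentially many error functions small at once. We generate the list by online learning, which pays only for the logarithm of their number.

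### 4.2 Theoretical guarantees

The counterpart of the interval width in BCEL is

$$\Delta^\rho=H\Big(\varepsilon+\max\big\{\nu^\rho[|h|]:h\in\mathcal E,\ \|h\|\le23\varepsilon\big\}\Big).$$

We may assume $\alpha\ge1/n$. For CE and CCE, put $k=\zeta=0$. For NE, choose an integer $k\in[1,n]$ and put $\zeta=1/k$. With $\iota=\log(2mn/\delta)$ and a large constant $c_1\ge40$, set

$$\varepsilon=c_1\Big(\sqrt{(d(d+m)+k)\iota/n}+d\alpha\Big).$$

**Theorem 1.** *Under Assumption 2, with probability at least $1-\delta$, every selection $\pi$ satisfies*

$$\mathrm{Gap}(\hat\pi)\le\widehat{\mathrm{Gap}}(\hat\pi)\le\mathrm{Gap}(\pi)+K\Delta^\pi+\max_i\sup_{\rho\in\mathrm{Dev}_i(\pi)}\big(K\Delta^\rho-\mathrm{subopt}_i^\pi(\rho)\big)+2\Lambda H\zeta .$$

*Here $K=O(d^2H\log n+d\Lambda)$. For CE and CCE, $\Lambda=O(1)$. For NE, $\Lambda=O((m+d^2)\iota)$.*

A poorly covered deviation costs nothing once its suboptimality exceeds $K\Delta^\rho$. Ignoring this benefit gives explicit rates.

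**Corollary 2.** *With probability at least $1-\delta$, for every selection $\pi$, the difference $\mathrm{Gap}(\hat\pi)-\mathrm{Gap}(\pi)$ is at most*

$$\widetilde O\Big(H^2d^2\sqrt{C(\pi)}\big(\sqrt{d(d+m)/n}+d\alpha\big)\Big)\quad\text{for CE and CCE},$$

$$\widetilde O\Big(H^2(d+m)^4\big((C(\pi)/n)^{1/3}+\sqrt{C(\pi)}\,\alpha\big)\Big)\quad\text{for NE}.$$

*For NE, we run the algorithm with $k=1,2,4,\dots\le n$, dividing $\delta$ among the runs, and keep the output with the smallest certificate.*

The powers of $H$ and $d$ exceed those of BCEL. If a small policy class is available, the same algorithm recovers the BCEL rate.

**Proposition 3.** *Let $\Pi$ be a finite set of selections. Use the tests $(j,B_jf(\pi))$ for $f\in\mathcal F_j$ and $\pi\in\Pi$, with $\varepsilon=c_1(\sqrt{\log(2m|\mathcal F||\Pi|/\delta)/n}+\alpha)$. Then the bound of Theorem 1 holds for all $\pi\in\Pi$ with $K=1$ and $\zeta=0$, up to an additive $1/n$.*

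Running both versions and keeping the smaller certificate gives the better of the two guarantees.

### 4.3 Optimality of the rates

The rate $(C/n)^{1/2}$ is already necessary for one player, by the usual two-point argument. The slower rate for NE is necessary too.

**Theorem 4.** *For $n\ge C\ge12$, there is a family of two-player games with three actions per player and $\gamma=1/2$, with the following properties.*

1. *All games share $\mu$ and satisfy Assumption 2 for one class, with $\alpha=1/n$ and $d=O(\log n)$.*
2. *Each game has a stationary NE $\pi^\star$ with $C_\infty(\pi^\star)\le C$.*
3. *Every learner that sees $n$ samples and outputs a product policy, with any amount of memory, has expected gap at least $c(C/n)^{1/3}$ on some game.*

In these games, an equilibrium must divide the next states between the players in an exact proportion. A correlation device can split a state between them. Independent players cannot, so they face a subset-sum problem with noisy weights.

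**Remark 5.** A variant of this construction explains our use of memory. With $S\ge34$ states, every learner with Markov output has expected gap at least $c\min\{1,\sqrt{CS/n}\}$ on some game, for all three equilibria (Appendix A.4).

## 5 Bellman Completeness Alone

Assumption 1 controls the law of the next state only where some $f\in\mathcal F$ depends on the action, and these places vary with $f$. The kernel need not be close to low rank. Moreover, the values of a policy with memory need not lie near $\mathcal F$.

We therefore update the memory only at *active* states. The active set is generated by few members of $\mathcal F$. Outside it, every member is nearly independent of the action on average.

**Theorem 6.** *Let $\epsilon_0\in(0,1)$ and $C\ge1$, and put*

$$N_0=(2mdCH/\epsilon_0)^{cH\log(2/\epsilon_0)}.$$

*Suppose Assumption 1 holds with $\alpha\le1/N_0$, and $n\ge N_0\log(2/\delta)$. Run Algorithm 1 with the tests, regression class and radius of Appendix B, minimizing over all policies. For NE, CE and CCE, with probability at least $1-\delta$,*

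$$\mathrm{Gap}(\hat\pi)\le\mathrm{Gap}(\pi)+\epsilon_0\qquad\text{for every selection }\pi\text{ with }C_\infty(\pi)\le C.$$

The proof also allows the minimization to be restricted to policies that keep a clock and one earlier time-stamped state-action pair.

The requirement on $\alpha$ is harmless for an exactly complete class with log-covering number $d_0\log(1/\alpha)$. A fine enough cover gives the same form of $N_0$, with $d_0$ in place of $d$. For such a class, the BCEL bound over all Markov policies needs a sample size at least linear in $|\mathcal S|$.

## 6 Discussion and Conclusion

**What is optimal.** Under closure, Corollary 2 has the best possible exponents of $n$ and $C$ among bounds free of the state space and the policy class. We make no such claim for $H$, $m$ or $d$. Like BCEL, our algorithm is not computationally efficient.

**Conclusion and open problems.** A general value class suffices for learning all three equilibria offline. We do not know whether Theorem 6 can be made polynomial in $H$ and $1/\epsilon_0$. We also do not know whether the sup norm in our assumptions can be weakened to $L^2(\mu)$.

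## A Proofs for Section 4

We assume $\varepsilon\le1$, since otherwise $\widehat{\mathcal M}=\mathcal M$ and the bounds are trivial. We often use $\varepsilon\ge40d\alpha\ge40d/n$.

### A.1 The tests and the version space

Define the *envelopes* and the *weights* by

$$\mathcal B=\Big\{\min\Big(1,\ \varepsilon+\sum_{l=1}^{3d}|h_l|\Big):h_l\in\mathcal E,\ \|h_l\|_0\le11\varepsilon\Big\},$$

$$\mathcal W=\Big\{\sum_{l=1}^d a_lh_l:h_l\in\mathcal E,\ a_l\in[-n,n]\cap\tfrac1n\mathbb Z\Big\}.$$

A *configuration* consists of $b_0\in\mathcal B$ and, for each role $j$, functions $f_j,\tilde r_j\in\mathcal F_j$ and $h_j\in\mathcal E$. For $b\in\mathcal B$, it determines

$$u_j=\mathrm{clip}_{[0,1]}\big(\tilde r_j/2+16d\,h_j+\Lambda(b_0+\zeta)\big),\qquad W_{j,b}=\min(1,\ u_j+f_j/2+b).$$

It also determines the following $[0,1]$-valued *losses* on $\mathcal S\times\Sigma$:

$$\ell_j=\tfrac12B_ju_j+\tfrac14B_jf_j,\qquad c_{j,b}=B_j(f_j/2+b)-B_j(f_j/2).$$

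By monotonicity and sublinearity,

$$B_jW_{j,b}\le2\ell_j+c_{j,b}.\tag{2}$$

A *run* takes a configuration, a weight $w\in\mathcal W$, a number $\beta\in[2\varepsilon,4]\cap\varepsilon\mathbb Z$, and targets $\tau_\ell\in[0,1]\cap\frac1n\mathbb Z$. For each $j$ there is one target for $\ell_j$ and one shared by all $c_{j,b}$.

Put $\eta=\varepsilon^2/\beta$, and let $\tilde w$ be $w$ clipped at $\pm1/(2\eta)$. The run applies Hedge (Freund and Schapire, 1997) to the tuples $(x_t,s'_t)$ of $\mathcal D_1$:

$$\lambda_t(\ell)\propto e^{\eta\sum_{t'<t}G_{t',\ell}},\qquad z_t(s)\in\arg\min_{q\in\Sigma}\sum_\ell\lambda_t(\ell)\,\ell(s,q),\qquad G_{t,\ell}=\gamma\tilde w(x_t)\,\ell(s'_t,z_t(s'_t))-\tau_\ell .$$

**Tests for CE and CCE.** For every run, role $j$ and $b\in\mathcal B$, include $(j,B_jW_{j,b}(\bar z))$, where $\bar z=\frac1n\sum_tz_t$.

**Tests for NE.** Fix an order on $\mathcal S$. The next states observed in $\mathcal D_0$, and the gaps between them, divide $\mathcal S$ into at most $2n+1$ *segments*. A run now also takes a set $Y$ of at most $k$ observed states, and sets all losses to zero on $Y$.

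Cut the sequence of segments into at most $k+1$ consecutive *blocks*, and give each block an index $t\le n$. For all these choices and all $j,b$, include every $(j,v)$ such that:

- on each block minus $Y$, the function $v$ equals $B_jW_{j,b}(z_t)$ for that block's index $t$;
- on $Y$, the function $v$ takes values in $[0,1]\cap\frac1n\mathbb Z$.

The logarithms of the numbers of configurations, weights and targets are $O(d^2+md)$, $O(d^2+d\iota)$ and $O(m\iota)$. The further choices for NE add $O(k\iota)$. So the number of tests has logarithm $O((d(d+m)+k)\iota)$.

**Lemma 7.** *With probability at least $1-2\delta/3$, the following hold.*

1. *Every $h\in\mathcal E$ satisfies $\|h\|_0\le2\|h\|+\varepsilon/10$ and $\|h\|\le2\|h\|_0+\varepsilon/10$.*
2. *Every gap has probability at most $\varepsilon^2$ under the law of $s'$.*
3. *$M\in\widehat{\mathcal M}$, and $\|(\mathcal T'_j-\mathcal T_j)v\|\le3\varepsilon$ for all $M'\in\widehat{\mathcal M}$ and all tests.*

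*Proof.* Part 1 is Bernstein's inequality for $h^2$ with a union bound. Part 2 is the net theorem for intervals (Haussler and Welzl, 1987): with probability $1-\delta'$, a sample of size $ca^{-1}\log(2/(a\delta'))$ meets every interval of probability at least $a$.

The tests are independent of $\mathcal D_2$. For a finite class, least squares has squared error $O(\alpha^2+\log(|\mathcal F|/\delta')/n)$ with probability $1-\delta'$. A union bound gives $\|\hat f_{j,v}-\mathcal T_jv\|\le\varepsilon/10$ for all tests.

Approximate $\mathcal T_jv$ in $\mathcal F_j$ and apply part 1. This gives $\|\mathcal T_jv-\hat f_{j,v}\|_0\le3\alpha+3\varepsilon/10\le\varepsilon$. In the same way, $M'\in\widehat{\mathcal M}$ implies $\|\mathcal T'_jv-\hat f_{j,v}\|\le3\alpha+2.1\varepsilon$. Part 3 follows. ∎

We condition on a sample $\mathcal D_0$ satisfying parts 1 and 2. The functions $h_l$ in an envelope then have norm at most $23\varepsilon$, so

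$$\sum_t\gamma^t\,\mathbb E_\rho b(x_t)\le3d\,\Delta^\rho\qquad\text{for all }b\in\mathcal B.\tag{3}$$

**Lemma 8.** *Let $G\subset[-1,1]^{\mathcal X}$ be a compact subset of a convex set whose members are all within $2\alpha$ of $\mathcal E$. If $\|g\|\le4\varepsilon$ on $G$, then some $b\in\mathcal B$ satisfies $b\ge\min(1,|g|+2/n)$ for all $g\in G$.*

*Proof.* Lemma 14 gives $\sup_G|g|\le\sum_{l\le3d}|g_l|+8d\alpha$ with $g_l\in G$. Replace each $g_l$ by some $h_l\in\mathcal E$ within $2\alpha$. Then $\|h_l\|\le5\varepsilon$, so $\|h_l\|_0\le11\varepsilon$. Finally, $14d\alpha+2/n\le\varepsilon$. ∎

### A.2 Imitating the comparator

Put $p_x=\gamma P(\cdot\mid x)$ and $\mathcal K=\{\gamma Pv:v\in[-1,1]^{\mathcal S}\}$. Since $\gamma Pv=\mathcal T_1v_+-\mathcal T_1v_-$, every member of $\mathcal K$ is within $2\alpha$ of $\mathcal E$. Define

$$\omega(x)=\max\{g(x):g\in\mathcal K,\ \|g\|\le4\varepsilon\}.$$

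By Lemma 8, we can fix $b_0\in\mathcal B$ with $b_0\ge\omega$.

By Lemma 14 with $g_0=0$, there is $\varphi\in\mathcal E^d$ such that every $g\in\mathcal K$ is within $10d\alpha$ of some $\theta^\top\varphi$ with $\|\theta\|_\infty\le1$. Rounding $\varphi(x)$ to multiples of $1/n$ divides $\mathcal X$ into at most $(2n+1)^d$ cells. Choose a representative $\bar x$ for the cell of $x$. Then

$$\|p_x-p_{\bar x}\|_1\le21d\alpha\le\varepsilon.\tag{4}$$

The next lemma is a form of the duality between linear estimators and moduli of continuity (Donoho, 1994).

**Lemma 9.** *For every $x$ there is $w\in\mathcal W$ with*

$$\sup_{g\in\mathcal K}|g(x)-\mu[wg]|+\varepsilon\|w\|\le\omega(x)+2\varepsilon.$$

*Proof.* Consider $g(x)-\mu[wg]+\varepsilon\|w\|$, where $w=a^\top\varphi$ and $\|a\|_\infty\le n$. This is convex in $w$ and linear in $g$.

If $\|g\|\le4\varepsilon$, then $w=0$ gives a value of at most $\omega(x)$. Otherwise take $h=\theta^\top\varphi$ within $\varepsilon$ of $g$, so that $\|h\|>3\varepsilon$. Then $w=nh$ gives a value of at most

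$$1-n\|h\|(\|h\|-2\varepsilon)\le1-3n\varepsilon^2\le0.$$

By the minimax theorem, a single $w$ gives at most $\omega(x)$ for all $g$. The symmetry of $\mathcal K$ supplies the absolute value. Rounding $a$ costs at most $2d/n\le2\varepsilon$. ∎

**Lemma 10.** *Consider a run with $R$ losses, with $w$ from Lemma 9 and $\beta\ge\omega(x)+2\varepsilon$. Suppose a selection $\pi$ has $p_x[\ell(\pi)]\le\tau_\ell$ for all $\ell$. Then, with probability at least $1-2Re^{-n\varepsilon^2}$,*

$$\frac1n\sum_tp_x[\ell(z_t)]\le\tau_\ell+16\beta\qquad\text{for all }\ell.$$

*Proof.* We have $\|w\|\le\beta/\varepsilon$ and $\mu[|w-\tilde w|]\le2\eta\|w\|^2\le2\beta$. Let $\bar G_{t,\ell}$ be the mean of $G_{t,\ell}$ given the past. Lemma 9 covers every bounded function, so

$$\big|\bar G_{t,\ell}-(p_x[\ell(z_t)]-\tau_\ell)\big|\le3\beta.\tag{5}$$

The selection $z_t$ minimizes the weighted loss at every state, and $\pi$ meets the targets. Hence $\sum_\ell\lambda_t(\ell)\bar G_{t,\ell}\le3\beta$.

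Also $|\eta G_{t,\ell}|\le1$, and the conditional second moment of $G_{t,\ell}$ is at most $v_0=4\beta^2/\varepsilon^2$. Use $e^y\le1+y+y^2$ for $|y|\le1$ and condition step by step:

$$\mathbb E\sum_\ell e^{\eta\sum_tG_{t,\ell}}\le R\,e^{n(3\eta\beta+\eta^2v_0)},\qquad \mathbb E\sum_\ell e^{\eta\sum_t(\bar G_{t,\ell}-G_{t,\ell})}\le R\,e^{n\eta^2v_0}.$$

By Markov's inequality, with the stated probability, every $\ell$ satisfies

$$\frac1n\sum_t\bar G_{t,\ell}\le3\beta+2\eta v_0+2\varepsilon^2/\eta=13\beta.$$

Now apply (5). ∎

**Lemma 11.** *Fix a selection $\pi$ and a configuration with the above $b_0$, both independent of $\mathcal D_1$. Let $g_j(x)=\max_{b\in\mathcal B}p_x[c_{j,b}(\pi)]$. With probability at least $1-\delta/3$, there are selections $z_x$ such that, for all $x,j,b$, the function $B_jW_{j,b}(z_x)$ is within $1/n$ of a test of role $j$ and*

$$p_x[B_jW_{j,b}(z_x)]\le2p_x[\ell_j(\pi)]+5g_j(x)+L(b_0(x)+\zeta).\tag{6}$$

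*Here $L=O(1)$ for CE and CCE, and $L=O((m+d^2)\iota)$ for NE. The value of $L$ does not depend on $\Lambda$.*

*Proof.* Fix a representative $\bar x$ and write $p=p_{\bar x}$. Take $w$ from Lemma 9, and round $\omega(\bar x)+2\varepsilon$ up to get $\beta$. By (4), $\beta\le5b_0(x)$ throughout the cell. By (4) again, it suffices to prove (6) at $\bar x$ with $\beta$ in place of $b_0$, and then set $z_x=z_{\bar x}$.

For CE and CCE, let $Y=\emptyset$. For NE, let $Y$ consist of the observed states with $p(y)>1/k$. Use the targets $p[\mathbf 1_{Y^c}\ell_j(\pi)]$ and $g_j(\bar x)$, rounded up. Apply Lemma 10 with a union bound over the cells. The average losses outside $Y$ then exceed the unrounded targets by at most $17\beta$.

For CE and CCE, take $z_{\bar x}=\bar z$. Convexity in $q$ and (2) give the claim.

For NE, play $\pi$ on $Y$. This contributes at most $g_j(\bar x)$ to each $c_{j,b}$. A gap $I$ has $\|\gamma P\mathbf 1_I\|\le\varepsilon$, so $p(I)\le\omega(\bar x)\le\beta$. Close a block as soon as its mass outside $Y$ reaches $1/k$. This gives at most $k+1$ blocks, each with mass at most $a=2/k+\beta$ outside $Y$.

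For each block $I$, draw two independent uniform indices in $[n]$. Let $X_I^0,X_I^1\in[0,a]^{2m}$ be the corresponding vectors $(p[\mathbf 1_{I\setminus Y}\ell_j(z_t)])_j$. For $y>0$, we use two tail bounds.

*The losses $c_{j,b}$.* Their $p$-weighted total over both draws in all blocks is a sum of independent variables in $[0,a]$. By Chernoff's bound, it exceeds twice its mean plus $ay$ with probability at most $e^{-y}$. Otherwise, every choice of one draw per block costs at most $4g_j(\bar x)+68\beta+ay$.

*The losses $\ell_j$.* Fix $\lambda$ in the simplex of $\mathbb R^{2m}$. Put $Z_I^e=\langle\lambda,X_I^e\rangle/a\in[0,1]$ and $D_I=\min(Z_I^0,Z_I^1)-\mathbb EZ_I^0$. Then

$$\mathbb ED_I=-\tfrac12\mathbb E|Z_I^0-Z_I^1|\le-\mathrm{Var}\,Z_I^0,\qquad \mathbb ED_I^2\le2\,\mathrm{Var}\,Z_I^0 .$$

Hence $\mathbb Ee^{D_I/2}\le1$, and $\sum_ID_I\le2y$ except with probability $e^{-y}$.

Take a net of at most $(n+1)^{2m}$ vectors $\lambda$, with $\ell_1$-mesh $2m/n$. For some $y=O((m+d^2)\iota)$, there is an outcome in which both bounds hold for all $j$, all $b$ and all $\lambda$ in the net. For this outcome, the minimax theorem gives $\theta_I\in[0,1]$ such that, in every coordinate,

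$$\sum_I\big((1-\theta_I)X_I^0+\theta_IX_I^1\big)\le\sum_I\mathbb EX_I^0+2ay+4m/n.$$

A vertex of this polytope has at most $2m$ fractional coordinates. Rounding them costs at most $2ma$ and selects one draw per block. The resulting selection is a product distribution at every state, and (2) gives the claim. ∎

### A.3 Proof of Theorem 1

The right side of the theorem is deterministic. Fix a selection $\pi$ that minimizes it up to $1/n$.

**Step 1: the configuration.** Let $Q_j=\mathcal T_jB_jQ_j(\pi)$ be the optimal action-value function of role $j$ against $\pi$. Choose $f_j,\tilde r_j\in\mathcal F_j$ within $\alpha$ of $Q_j$ and $r_j$. This fixes the losses $c_{j,b}$.

Apply Lemma 14 to the functions $\gamma Pc_{j,b}(\pi)\in\mathcal K$. It gives

$$g_j\le3d\,\gamma P\bar c_j+8d\alpha,\tag{7}$$

where $\bar c_j$ is an average of $3d$ of the functions $c_{j,b}(\pi)$. Let $U_j$ be the fixed point of the contraction

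$$U_j=\min\big\{1,\ r_j/2+\gamma P[B_jU_j(\pi)+15d\,\bar c_j]+\Lambda(b_0+\zeta)\big\}.\tag{8}$$

The function in square brackets lies in $[0,16d]$. So some $h_j\in\mathcal E$ makes $u_j$ within $33d\alpha\le\varepsilon$ of $U_j$.

Apply Lemma 11 to this configuration. Let $\sigma$ play $\pi(s_0)$ at time $0$ and $z_{x_{t-1}}(s_t)$ afterwards.

**Step 2: a bound in every surviving game.** Fix $M'\in\widehat{\mathcal M}$ and a role $j$. The set $\{(\mathcal T'_j-\mathcal T_j)v:v\in[0,1]^{\mathcal S}\}$ is convex and within $2\alpha$ of $\mathcal E$. Lemmas 7 and 8 give $b\in\mathcal B$ with $|(\mathcal T'_j-\mathcal T_j)v|\le b$ for every $v\in[0,1]^{\mathcal S}$ within $1/n$ of a test of role $j$.

Put $W=W_{j,b}$ and take $\Lambda=L+5$. We claim that

$$\big(\mathcal T'_jB_jW(z_x)\big)(x)\le W(x)\qquad\text{for all }x.\tag{9}$$

This is clear if $W(x)=1$. Otherwise $U_j(x)<1$, because $b\ge\varepsilon$. By (6), (7) and (8), the left side is at most the value at $x$ of

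$$\begin{aligned}
&r_j+\gamma P\big[B_jU_j(\pi)+\tfrac12B_jQ_j(\pi)+15d\,\bar c_j\big]+3\varepsilon+L(b_0+\zeta)+b\\
&\qquad=U_j+Q_j/2+b+3\varepsilon-5(b_0+\zeta)\ \le\ u_j+f_j/2+b .
\end{aligned}$$

This proves (9). Telescoping (9) along any deviation gives $J'_j(\sigma)\le B_jW(s_0,\pi(s_0))$.

**Step 3: unrolling in the true game.** Let $\rho$ be the role-$j$ deviation from $\pi$ that is greedy for $U_j$. Write $\mathrm{sub}(\cdot)$ for suboptimality in role $j$. By (2), (3) and (8),

$$J'_j(\sigma)-J_j(\pi)\le-\tfrac12\mathrm{sub}(\rho)+3d\Lambda\Delta^\rho+\Lambda H\zeta+2\varepsilon+15d\sum_{t\ge0}\gamma^t\max_{b'}\mathbb E_\rho\,c_{j,b'}(s_t,\pi(s_t)).\tag{10}$$

Set

$$T=\lceil H\log n\rceil,\qquad K=2(45d^2T+3d\Lambda+3),\qquad \Gamma_j=\sup_{\rho'}\big(K\Delta^{\rho'}-\mathrm{sub}(\rho')\big).$$

Then $\Gamma_j\ge KH\varepsilon$, and $\Delta^{\rho'}\le(\Gamma_j+\mathrm{sub}(\rho'))/K$ for every $\rho'$.

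Fix $t$ and $b'$. Let $\rho'$ follow $\rho$ before time $t$, act greedily for $Q_j/2+b'$ at time $t$, and act optimally afterwards. Put

$$A=\gamma^t\,\mathbb E_{\rho'}\big[B_jQ_j(s_t,\pi(s_t))-Q_j(x_t)\big]\ge0.$$

The performance difference identity gives $\mathrm{sub}(\rho')\le\mathrm{sub}(\rho)+A$. Using (3) and $K\ge6d$, we get

$$\gamma^t\,\mathbb E_\rho\,c_{j,b'}(s_t,\pi(s_t))\le\gamma^t\alpha+\gamma^t\,\mathbb E_{\rho'}b'(x_t)-\frac A2\le\gamma^t\alpha+\frac{3d\,(\Gamma_j+\mathrm{sub}(\rho))}K .$$

Use this for $t<T$. The later terms of the sum in (10) total at most $H/n$. Therefore

$$J'_j(\sigma)-J_j(\pi)\le-\tfrac12\mathrm{sub}(\rho)+\frac{45d^2T+3d\Lambda+3}{K}\big(\Gamma_j+\mathrm{sub}(\rho)\big)+\Lambda H\zeta=\tfrac12\Gamma_j+\Lambda H\zeta .$$

Finally, $\Gamma_{(i,-)}=K\Delta^\pi$. Add the two roles of each player as in (1) and take the supremum over $M'$. The unused halves of the $\Gamma_j$ absorb the two errors of $1/n$. Since $M\in\widehat{\mathcal M}$, the certificate bounds the true gap. ∎

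**Proof of Corollary 2.** By Cauchy–Schwarz, $\Delta^\rho\le24H\sqrt{C(\pi)}\,\varepsilon$ for every deviation from $\pi$. For NE, the claim is trivial if $n<C(\pi)$. Otherwise, one run has $k$ within a factor of two of $(n/C(\pi))^{1/3}$. Substitute into Theorem 1. ∎

**Proof of Proposition 3.** Parts 1 and 3 of Lemma 7 hold for these tests and this radius. Fix $M'\in\widehat{\mathcal M}$ and $\pi\in\Pi$. Let $v$ be the optimal state value of role $j$ against $\pi$ in $M'$, and let $\rho$ be a greedy deviation that attains it.

The function $v$ is within $\alpha$ of a test. So $(\mathcal T'_j-\mathcal T_j)v$ is within $2\alpha$ of some $h\in\mathcal E$ with $\|h\|\le4\varepsilon$. Telescoping in $M$ gives

$$J'_j(\pi)-V_j^\rho=H\,\nu^\rho[(\mathcal T'_j-\mathcal T_j)v]\le\Delta^\rho.$$

Now apply (1). ∎

### A.4 Proofs of Theorem 4 and Remark 5

We use rewards in $[0,1]$. Halving them restores our normalization and halves all gaps.

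**The games.** The states are $s_0$, the pairs $(l,e)\in[N]\times\{\pm1\}$, and an absorbing state $\bot$. Each player has actions $\{0,1,2\}$. The unknown parameters $\xi\in\{\pm1\}^N$ and $\theta\in\{1,2\}$ are uniform. For $\eta\le1/2$, put

$$p_\xi(l,e)=\frac{1+\eta e\xi_l}{2N},\qquad\tau_1=\frac{1+\eta}2,\qquad\tau_2=\frac{1-\eta}2 .$$

Unless listed below, rewards are zero and the next state is $\bot$.

- At $s_0$, the joint action $(0,0)$ leads to a state drawn from $p_\xi$.
- At $s_0$, if only player $i$ plays a nonzero action, she receives $\tau_i/2$.
- At $s_0$, if both actions are nonzero, player $i$ receives $1$ if $a_i=\theta$, and $1/2$ otherwise.
- At $(l,e)$, the joint action $(i,i)$ pays $1$ to player $i$.

Let $\pi^\star$ play $(0,0)$ at $s_0$, $(1,1)$ at $(l,\xi_l)$, and $(2,2)$ at $(l,-\xi_l)$. It is an NE with values $\tau_i/2$. Every backup depends only on the joint action and on which of the three types of state is current. So a grid on 27 parameters satisfies Assumption 2.

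Let $\mu$ give mass $1/(2C)$ to each of the five joint actions at $s_0$ that contain a zero. Let it give mass $1/(4NC)$ to each $((l,e),a)$, and spread the rest evenly over the actions at $\bot$. For $C\ge12$, this gives $C_\infty(\pi^\star)\le C$. The data are independent of $\theta$.

For $u\in[0,1]^{[N]\times\{\pm1\}}$, put $\chi(u)=\frac1N\sum_l\xi_l(u(l,1)-u(l,-1))$. If $N\ge16$ and $\eta^2\le CN/(48n)$, then every $u$ computed from the data satisfies

$$\mathbb E|\chi(u)|\le1/2.\tag{11}$$

Indeed, flipping $\xi_l$ changes the law of the data by KL divergence at most $n\cdot\frac2{CN}\cdot3\eta^2\le1/8$. By Pinsker's inequality, the posterior mean of $\xi_l$ has expected absolute value at most $1/4$. The likelihood factorizes over $l$, so the posterior standard deviation of $\chi(u)$ is at most $N^{-1/2}\le1/4$.

**Proof of Theorem 4.** Take $N=\max\{16,\lceil(12n/C)^{1/3}\rceil\}$ and $\eta=1/(2N)$. Fix $\xi$ and a product policy, and let $g$ be its gap averaged over $\theta$. Suppose first that $g\le1/20$.

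Let $q_i$ be the probability that player $i$ starts with a nonzero action. Let $u_i(l,e)$ be her expected reward at $(l,e)$, and let $U_i=p_\xi[u_i]$.

Replacing both nonzero actions by $\theta$ gains $q_1q_2/4$ on average, so $q_1q_2\le4g$. Replacing action $0$ by $\theta$ shows that

$$(1-q_i)\big[(1-q_{-i})(\tau_i-U_i)/2+q_{-i}\big]\le g.\tag{12}$$

Since $U_1+U_2\le1$, some player $i$ has $U_i\le\tau_i$. Then (12) gives $q_{-i}\le5g\le1/4$. Applying (12) to the other player gives $(3q_i-1)/2\le1/15$, so $q_i\le1/2$. Now (12) yields $U_{i'}\ge\tau_{i'}-8g$ for both players $i'$. Hence

$$|U_1-\tau_1|\le8g,\qquad1-U_1-U_2\le16g .$$

Independence and Cauchy–Schwarz give $\sqrt{u_1}+\sqrt{u_2}\le1$ at every state. Therefore

$$\min(u_1,1-u_1)\le4\sqrt{u_1}(1-\sqrt{u_1})\le2(1-u_1-u_2).$$

So the set $E=\{u_1\ge1/2\}$ satisfies $|p_\xi(E)-\tau_1|\le40g$. On the other hand,

$$p_\xi(E)-\tau_1=\frac{2(|E|-N)-1+\chi(\mathbf 1_E)}{4N},$$

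and $2(|E|-N)-1$ is odd. Thus $g\ge(1-|\chi(\mathbf 1_E)|)/(160N)$. This also holds when $g>1/20$. By (11), the expected gap is at least $1/(320N)$. ∎

**Proof of Remark 5.** Take $N=\lfloor S/2\rfloor-1$ and $\eta=\min\{1/2,\sqrt{CN/(48n)}\}$. Change the game at $s_0$ as follows.

- The action $(0,0)$ leads to a uniform pair $(l,e)$.
- If only player 1 plays a nonzero action, she receives $\eta/4$ and the next state has law $p_{-\xi}$.
- If only player 2 does, she receives $\eta/4$ and the next state has law $p_\xi$.

The policy $\pi^\star$ remains an NE with the same coverage, and (11) still holds.

For a Markov policy, the second-step rewards $u_i$ do not depend on the first action. Let player $i$ switch to $\theta$ at $s_0$. If $(0,0)$ was drawn, she gains at least $\eta(1-|\chi(u_i)|)/4$. If only the other action was nonzero, she gains at least $1/2$. If only her own was nonzero, she gains $0$. If both were nonzero, she gains $1/4$ on average over $\theta$.

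Summing over the players gives $2g\ge\eta(2-|\chi(u_1)|-|\chi(u_2)|)/4$. By (11), $\mathbb Eg\ge\eta/8$. ∎

## B Proofs for Section 5

Raise $\alpha$ to $1/N_0$. Among the selections with $C_\infty(\pi)\le C$, fix one whose gap is within $1/n$ of the infimum. Every deviation $\rho$ from $\pi$ satisfies

$$\gamma^t\Pr\nolimits_\rho(x_t=x)\le HC\mu(x).\tag{13}$$

Taking $t=0$ shows that $|\mathcal A_i|\le HC$.

Put $T=\lceil H\log(8/\epsilon_0)\rceil$ and $\eta=1/\lceil c_1T^2HC/\epsilon_0\rceil$, where $c_1$ is a large integer. Define $k_T=1$ and $k_t=c_1dT\eta^{-2}k_{t+1}$.

We write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $k_0$, $m$ and $\log N_0$. Since $k_0=(2dCH/\epsilon_0)^{O(T)}$, a large constant in $N_0$ makes each such quantity smaller than any prescribed positive power of $N_0$.

**Simple families.** A family of functions on $\mathcal X$ is *$k$-simple* if there are generators $f_1,\dots,f_k\in\mathcal F\cup\{1\}$, possibly repeated, such that each member is within $k\alpha$ of some $\sum_la_lf_l$ with $|a_l|\le1$. Adding two families adds their parameters.

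Let $\mathrm{osc}f(s)=\max_af(s,a)-\min_af(s,a)$. A *$k$-gauge* is a sum of $k$ functions $\mathrm{osc}f$ with $f\in\mathcal F\cup\{1\}$.

**Lemma 12.** *Let $M'\in\mathcal M$, let $\mathcal Y$ be $k$-simple, and let $\Omega$ be a $k$-gauge. The functions $\gamma P'[y(\cdot,z)+u]$, over all $y\in\mathcal Y$, all selections $z$ and all $|u|\le\Omega$, form an $O(dk)$-simple family.*

*Proof.* Fix $f\in\mathcal F_i$. The functions $f(\cdot,z)$ are exactly those lying between $\min_af$ and $\max_af$. Their backups therefore form a compact convex set within $\alpha$ of $\mathcal F_i$. By Lemma 14, this set is $O(d)$-simple. It remains so after subtracting $r'_i=\mathcal T'_i0$.

Now $y(\cdot,z)$ is within $k\alpha$ of $\sum_la_lf_l(\cdot,z)$. Also, $u$ is a sum of $k$ functions, each bounded in absolute value by one term $\mathrm{osc}f$ of $\Omega$. Each of these has the form $f(\cdot,z')-f(\cdot,z'')$. Adding the families proves the lemma. ∎

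**Active states.** For $1\le t\le T$, start with $\mathcal S_t=\emptyset$. While some $k_t$-gauge $\Omega$ has $\mu(s\notin\mathcal S_t,\ \Omega(s)\ge\eta)>\eta$, add $\{\Omega\ge\eta\}$ to $\mathcal S_t$. This stops after at most $1/\eta$ additions. So $\mathbf 1_{\mathcal S_t}$ is bounded by a $(k_t/\eta^2)$-gauge, and

$$\mu\big[\mathbf 1_{\mathcal S_t^c}\min(1,\Omega)\big]\le2\eta\qquad\text{for every }k_t\text{-gauge }\Omega.\tag{14}$$

Time $t$ is *active* if $t=0$, or if $t\le T$ and $s_t\in\mathcal S_t$.

**Piecewise selections.** Let $\bar k$ be a large fixed power of $k_0$. Let $\mathcal G$ consist of the sums $\sum_{l\le\bar k}a_lf_l$ with $f_l\in\mathcal F\cup\{1\}$ and $a_l\in[-1,1]\cap\alpha\mathbb Z$. Define

$$\mathcal U=\Big\{\mathrm{clip}_{[0,1]}\Big(g_0+2\sum_{l=1}^{\bar k}|g_l|\Big):g_l\in\mathcal G\Big\}.$$

Let $\mathcal L$ consist of the losses $(t,s,q)\mapsto B_jU_t(s,q)$, over all roles $j$ and all $U_1,\dots,U_T\in\mathcal U$. Then $\log|\mathcal L|\le\mathrm{poly}$.

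Selections may now depend on time. We order $[T]\times\mathcal S$ lexicographically.

**Lemma 13.** *There are $\kappa\le\mathrm{poly}$ and a set $\mathcal Z$ of selections with $\log|\mathcal Z|\le\mathrm{poly}$, both independent of the game, with the following property. For every measure $p$ on $[T]\times\mathcal S$ of mass at most $1$, some selection $z$ satisfies*

$$p[\ell(z)]\le p[\ell(\pi)]+4\eta\qquad\text{for all }\ell\in\mathcal L.$$

*Moreover, $z$ is piecewise: the domain splits into at most $3\kappa+1$ intervals, and on each interval with more than one point, $z$ agrees with a member of $\mathcal Z$.*

*Proof.* There is $\Sigma_0\subset\Sigma$ with $\log|\Sigma_0|\le\mathrm{poly}$ such that, at each point, every $q\in\Sigma$ is matched by a member of $\Sigma_0$ up to $\eta$ in all losses. For NE, use a grid on each marginal. For CE and CCE, use empirical distributions of $\mathrm{poly}$ draws, by Hoeffding's inequality and a union bound over losses and maps.

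Take $\kappa=\lceil\eta^{-2}\log(2|\Sigma_0||\mathcal L|)\rceil$. For each average of $\kappa$ losses, put one pointwise minimizer over $\Sigma_0$ into $\mathcal Z$.

Keep $\pi$ at the points of mass above $1/\kappa$, and remove these points from $p$. Given a distribution $\lambda$ on $\mathcal L$, average $\kappa$ independent draws from it. At each point, this approximates the $\lambda$-loss uniformly on $\Sigma_0$ with expected error at most $\eta$. So some member of $\mathcal Z$ has $p$-weighted $\lambda$-loss at most that of $\pi$ plus $3\eta$. By the minimax theorem, a distribution on $\mathcal Z$ achieves this for all losses at once.

Group the remaining points into at most $\kappa+1$ consecutive blocks of mass at most $2/\kappa$. Draw a member of $\mathcal Z$ independently for each block. By Hoeffding's inequality, a given loss exceeds its mean by $\eta$ with probability at most $e^{-\kappa\eta^2}<1/|\mathcal L|$. So some outcome works for all losses. ∎

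**Tests.** Fix a joint action $a^\circ$. For every role $j$, include all functions $v$ built as follows.

1. Choose a union $\mathcal S'$ of at most $1/\eta$ sets $\{\Omega\ge\eta\}$, where each $\Omega$ is a $k_0$-gauge.
2. Split $\mathcal S$ into at most $3\kappa+1$ intervals. On the part of each interval in $\mathcal S'$, let $v$ be a constant in $[0,1]\cap\alpha\mathbb Z$, or $B_jU(\cdot,z(t,\cdot))$ for some $U\in\mathcal U$, $z\in\mathcal Z$ and $t$.
3. Outside $\mathcal S'$, let $v=g(\cdot,a^\circ)+\min(1,\Omega)$ for some $g\in\mathcal G$ and some $k_0$-gauge $\Omega$.

Each test differs from $g(\cdot,a^\circ)$ by at most a $\mathrm{poly}$-gauge. By Lemma 12, all backups $\mathcal T'_jv$ with $M'\in\mathcal M$ are within $\mathrm{poly}\cdot\alpha$ of a class defined like $\mathcal G$, with $\mathrm{poly}$ generators. We use that class for the regressions.

All these functions are bounded by $\mathrm{poly}$. The tests have at most $\exp(\mathrm{poly}\cdot\log n)$ restrictions to any $2n$ states. By symmetrization and Hoeffding's inequality, with probability $1-\delta$, all empirical squared losses and squared distances in the regression class are within $\mathrm{poly}\cdot\sqrt{\log(n/\delta)/n}$ of their means. Take

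$$\varepsilon^2=\mathrm{poly}\cdot\big(\alpha+\sqrt{\log(n/\delta)/n}\big)$$

with a large enough polynomial. Then, as in Lemma 7, $M\in\widehat{\mathcal M}$ and $\|(\mathcal T'_j-\mathcal T_j)v\|\le3\varepsilon$ for all tests and all $M'\in\widehat{\mathcal M}$.

**Proof of Theorem 6.** Start $M$ from $x$ at time $t$ and follow $\pi$. Let $p_{t,x}(t',s)$ be $\gamma^{t'-t}$ times the probability that the next active time is $t'$ and that $s_{t'}=s$. Let $z_{t,x}$ be the selection that Lemma 13 gives for $p_{t,x}$.

The policy $\sigma$ plays $\pi(s_0)$ at time $0$ and $a^\circ$ at inactive times. At a later active time it uses $z_{t,x_t}$, where $t$ is the previous active time.

Fix $M'\in\widehat{\mathcal M}$ and a role $j$. By backward induction, we construct $U_t\in\mathcal U$, a $k_t$-gauge $\Omega_t$, a function $Y_t$, and functions $Z_t^z,e_t^z$ for every piecewise $z$. Start with $U_T=Y_T=Z_T^z=1$, $e_T^z=0$ and $\Omega_T=0$. Put $R_t=\min(1,\Omega_t)+2k_t\alpha$. For $t<T$, write $I=\mathbf 1_{\mathcal S_{t+1}}$, evaluate $z$ at time $t+1$, and define

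$$\begin{aligned}
v_t^z&=I\,B_jU_{t+1}(z)+(1-I)\big(Z_{t+1}^z(\cdot,a^\circ)+R_{t+1}\big),\qquad Z_t^z=\mathcal T'_jv_t^z,\\
Y_t&=\mathcal T_j\big[I\,B_jU_{t+1}(\pi)+(1-I)\big(Y_{t+1}(\cdot,\pi)+(2T+2)R_{t+1}\big)\big],\\
e_t^z&=(\mathcal T'_j-\mathcal T_j)v_t^z+\gamma P\big[(1-I)\,e_{t+1}^z(\cdot,\pi)\big].
\end{aligned}$$

**Step 1: choosing $\Omega_t$.** Since $R_t\le2$, we have $0\le Z_t^z\le2T+1$. The function $v_t^z$ differs from $Z_{t+1}^z(\cdot,a^\circ)+2k_{t+1}\alpha$ by at most $\Omega_{t+1}+(2T+2)I$. By Lemma 12, the family $\{Z_t^z\}_z$ is $k_t$-simple. Let $\Omega_t$ be the gauge of its generators. Considering the cases $\Omega_t<1$ and $\Omega_t\ge1$ gives

$$\min(1,\mathrm{osc}Z_t^z)\le R_t,\qquad\mathrm{osc}Z_t^z\le(2T+1)R_t.\tag{15}$$

Each $v_t^z$ is within $\mathrm{poly}\cdot\alpha$ of a test. Hence

$$\|(\mathcal T'_j-\mathcal T_j)v_t^z\|\le\mathrm{poly}\cdot\varepsilon.\tag{16}$$

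**Step 2: choosing $U_t$.** The functions $Y_t$ and $e_t^z$ are bounded by $O(T^2)$. By Lemma 12, each backward step multiplies their simplicity parameters by $O(d)$ and adds at most a fixed power of $k_0$. Since $O(d)^T\le k_0$, both $Y_t$ and $\{e_t^z\}_z$ are $(\bar k-1)$-simple for a suitable fixed power $\bar k$. This choice does not depend on $\mathcal U$, because it uses only $U_{t+1}\in[0,1]$.

Among the coefficient vectors of the $e_t^z$, choose a basis of their span whose determinant is at least half the supremum. By Cramer's rule, the corresponding selections $z_l$ satisfy

$$\sup_z|e_t^z|\le2\sum_l|e_t^{z_l}|+\mathrm{poly}\cdot\alpha.$$

Rounding coefficients and adding a small constant, we can choose $U_t\in\mathcal U$ with

$$\min\big(1,\ Y_t+4\eta+\sup_ze_t^z\big)\le U_t\le Y_t+4\eta+2\sum_l|e_t^{z_l}|+\mathrm{poly}\cdot\alpha.\tag{17}$$

**Step 3: bounding values in $M'$.** Put $D_t^z=Z_t^z-Y_t-e_t^z$. The second inequality in (15) gives

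$$D_t^z\le\gamma P\big[I\,(B_jU_{t+1}(z)-B_jU_{t+1}(\pi))+(1-I)D_{t+1}^z(\cdot,\pi)\big].$$

Unrolling this shows that $D_t^z(x)\le p_{t,x}[\ell(z)-\ell(\pi)]$, where $\ell\in\mathcal L$ is built from $j$ and the functions $U_{t'}$. For $z=z_{t,x}$, the right side is at most $4\eta$. By (17),

$$\min\big(1,Z_t^{z_{t,x}}(x)\big)\le U_t(x).\tag{18}$$

Suppose $x$ has been played at time $t$, and $z$ is the selection for the next active time. We claim that the optimal continuation value of role $j$ against $\sigma$ in $M'$ is at most $\min(1,Z_t^z(x))$. This holds at time $T$. For $t<T$, the value of the next state is at most $v_t^z$. At active states this follows from (18), and at inactive states from the first inequality in (15). This proves the claim, and so

$$J'_j(\sigma)\le B_jU_0(s_0,\pi(s_0)).$$

**Step 4: unrolling in $M$.** Let $\rho$ be the deviation from $\pi$ that is greedy for $U_t$ at active times and obeys at other times. By (17) and the recursion for $Y_t$,

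$$J'_j(\sigma)\le V_j^\rho+\gamma^T+\sum_{t<T}\gamma^t\,\mathbb E_\rho\Big[4\eta+2\sum_l|e_t^{z_l}(x_t)|\Big]+(2T+2)\sum_{t=1}^T\gamma^t\,\mathbb E_\rho\big[\mathbf 1_{\mathcal S_t^c}(s_t)R_t(s_t)\big]+\mathrm{poly}\cdot\alpha .$$

By (13) and (14), the terms with $R_t$ total $O(T^2HC\eta)+\mathrm{poly}\cdot\alpha$.

To bound $\gamma^t\mathbb E_\rho|e_t^z(x_t)|$, unroll $e_t^z$ along the deviation that follows $\rho$ through time $t$ and then obeys. By (13) and (16), the result is at most $\mathrm{poly}\cdot\varepsilon$. Thus

$$J'_j(\sigma)\le J_j(\pi)+\epsilon_0/8+O(T^2HC\eta)+\mathrm{poly}\cdot\varepsilon\le J_j(\pi)+\epsilon_0/3,$$

by the choices of $\eta$ and $N_0$. Now (1) gives $\widehat{\mathrm{Gap}}(\sigma)\le\mathrm{Gap}(\pi)+2\epsilon_0/3$. Since $M\in\widehat{\mathcal M}$ and $2/n\le\epsilon_0/3$, the theorem follows. ∎

## C Auxiliary Lemma

The following lemma combines maximal-volume interpolation (Goreinov and Tyrtyshnikov, 2001) with a covering bound. It is an approximate form of a barycentric spanner (Awerbuch and Kleinberg, 2008).

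**Lemma 14.** *Let a convex set of functions on $\mathcal X$ be covered by $2^d$ sup-norm balls of radius $2\alpha>0$. Let $G$ be a compact subset, and let $g_0\in G$. There are $g_1,\dots,g_d\in G$ such that every $g\in G$ is within $8d\alpha$ of*

$$g_0+\sum_l\theta_l(g_l-g_0)\qquad\text{for some }|\theta_l|\le1.$$

*In particular, $\sup_G|g|\le\sum_{l\le3d}|g'_l|+8d\alpha$ for some $g'_l\in G$, with repetitions allowed.*

*Proof.* Let $D_0=1$. Let $D_r$ be the largest absolute determinant of an $r\times r$ matrix $[(g_l-g_0)(x_{l'})]$ with $g_l\in G$ and $x_{l'}\in\mathcal X$.

Restrict the convex set to the points that attain $D_d$. The image contains a simplex of volume $D_d/d!$ and is covered by $2^d$ cubes of side $4\alpha$. Hence $D_d\le(8d\alpha)^d$. So there is a first $r<d$ with $D_{r+1}\le8d\alpha D_r$, and it has $D_r>0$.

Take functions and points that attain $D_r$, and interpolate $g-g_0$ at those points. Cramer's rule gives $|\theta_l|\le1$. The residual at any $x$ is an $(r+1)\times(r+1)$ determinant divided by $\pm D_r$, so it is at most $8d\alpha$ in absolute value. Pad the list with copies of $g_0$.

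The last claim follows from $|g|\le(d+1)|g_0|+\sum_{l\le d}|g_l|+8d\alpha$. ∎
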